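# Client Drift Cancels When Every Client Holds One Label: Learning the FedSM Model Selector in One Round

Claude

*Autonomous unpublished manuscript*

## Abstract

The FedSM framework of Xu et al. sidesteps client drift by keeping one personalized model per client and sending each test input to one of them with a model selector. The selector, however, is itself trained by federated averaging, and every client labels all of its data with its own index. This is the most extreme label skew possible, so the drift may only have been moved. We show that, for a softmax selector on fixed features, it cancels. A client that runs constant-step SGD on one label implicitly estimates a log density ratio. If the selector is well specified and the origin lies inside the convex hull of the features, all clients use the same denominator without communicating. After one local epoch and one equal-weight average, the logits approach $1/K$ times the Bayes logits, where $K$ is the number of clients. For suitably scaled features, multiplying by $K$ gives excess cross-entropy $O(1/n)$, the rate of centralized training. Further rounds can worsen this to $n^{-2/K}$, and that exponent is tight. For linearized wide networks on the sphere, one round is Bayes consistent for all positive continuous client densities.

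## 1. Introduction

Cross-silo federated learning (FL) lets a few institutions train together while their data stay in place. Its standard algorithm, FedAvg [2], suffers from **client drift**: local training pulls each copy of the model toward its own client, and the average misses the centralized solution [3, 4].

Xu et al. [1] proposed FedSM to get around this problem in medical image segmentation. FedSM keeps a personalized model for each client. A **model selector** predicts which client an input came from, and a confident prediction decides which model is used.

The selector raises a question that their analysis does not cover. It is trained by FedAvg, and client $k$ gives the label $k$ to every example. Each client therefore sees **one label**. It can drive its loss to zero by raising a bias and ignoring the input, and its weights diverge as it does so. When the client distributions overlap, the pooled problem is not separable either. Does FedSM avoid client drift, or does it move the drift into the selector? What does this selector learn?

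We answer these questions for selectors that are linear in fixed features. Every local model drifts arbitrarily far, but the drifts **cancel exactly** in the limit, and what remains is the Bayes selector at temperature $K$. The result uses long local training and a constant step size. It needs no control variates, negative examples or separability.

Our contributions are the following.

- We show that multiclass SGD on one label is a density-ratio estimator. We give non-asymptotic rates and a central limit theorem (Theorem 1).
- We prove that one round of equal-weight FedAvg recovers the Bayes selector at the centralized rate, with no Gaussian assumption (Theorem 2). For whitened features and similar input distributions, the leading constant nearly matches as well (Theorem 4).
- We extend the one-round guarantee to mildly misspecified and infinite-dimensional selectors, including neural tangent kernels (Theorem 3).
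- We show that two standard choices are harmful here. Extra rounds can slow the rate to $n^{-2/K}$ (Theorem 5). Weighting by dataset size makes the one-round selector send every input to the largest client.

The selector in [1] is a VGG-11 trained end to end with Adam. Our theorems cover neither feature learning nor Adam.

## 2. Related Works

**Client Drift.** The fixed points of FedAvg generally differ from the centralized optimum [4, 6]. For strongly convex losses, the bias is proportional to $\eta(M-1)$ to first order, with step size $\eta$ and $M$ local steps [5]. The usual remedies keep $\eta M$ small or correct the local updates [3]. In our setting $\eta M\to\infty$ and the updates are uncorrected.

**Local Training for Logistic Regression.** The strongest positive results that we know for long local training with this loss assume that the pooled data are linearly separable [7, 8, 9]. All clients can then approach zero loss together. We treat overlapping classes, where every local gradient is nonzero at the centralized optimum.

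**One Label per Client.** Yu et al. [10] study clients that have only positive labels and only their own class embedding. They add a server regularizer to stop the embeddings from collapsing. Other methods for label skew change the local loss [11]. We keep the ordinary softmax loss.

**One-Shot Learning.** One-shot averaging is rate optimal for identically distributed clients with enough local data [12]. Recent one-shot methods for heterogeneous clients upload sufficient statistics, using a Gaussian class model [13] or the squared loss [14]. Our clients upload their usual SGD iterates, and their common base distribution is unknown and nonparametric.

**Implicit Bias.** The closest technical work concerns separable logistic regression on one machine. Soudry et al. [15] track the residual of gradient descent around a logarithmically growing ray, and Nacson et al. [16] establish the limiting direction for constant-step SGD. Wu, Braverman and Lee [17] show that the component orthogonal to the ray minimizes an exponential potential, with gap $O(1/\log t)$. They interpret its dynamics as gradient descent with decaying steps.

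For two classes and full-batch descent on a finite dataset, the limit in Theorem 1 follows from [15, 17], and we borrow their viewpoint. We add polynomial rates for multiclass SGD on a population, the nonparametric extension, and the cancellation across clients.

**Other Topics.** The equivalence of logistic models and exponential tilts is classical [18]. Tilting a distribution to a prescribed mean appears in infinitely imbalanced logistic regression [19, 20] and entropy balancing [21]. Here the origin of the feature space plays the role of the minority-class mean in [19]. Our proofs also use a Hessian comparison in the style of [22] and an exponential Lyapunov function similar to those of [23].

## 3. Methodology

There are $K\ge2$ clients. Client $k$ has $n_k$ independent inputs from $P_k$, and the clients are independent. Put $n=\sum_kn_k$, $\pi_k=n_k/n$ and $P=\sum_k\pi_kP_k$. Centralized training aims at the Bayes selector

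$$s_k^*(x)=\pi_k\frac{dP_k}{dP}(x).$$

The features are $\phi(x)=(1,\psi(x))$ in a separable Hilbert space $\mathcal H$, and $u=(1,0)$ is the bias direction. Weights $W\in\mathcal H^K$ give the prediction $\sigma(W\phi(x))$, where $\sigma$ is the softmax. Their excess cross-entropy is

$$\mathcal E(W)=\mathbb E_P\,\mathrm{KL}\big(s^*(x)\,\|\,\sigma(W\phi(x))\big).$$

We write $\|\cdot\|$ for the norms of $\mathcal H$ and $\mathcal H^K$, and $|\cdot|$ for the Euclidean norm of $\mathbb R^K$. Let $e_k$ be the $k$th basis vector of $\mathbb R^K$ and $v_k=e_k-\frac1K\mathbf 1$. Note that $\sum_kv_k=0$.

As in [1], a round consists of one local epoch. Starting from the server's weights $W_1$, client $k$ computes

$$W_{t+1}=W_t+\eta\,\big(e_k-\sigma(W_t\phi(x_t))\big)\otimes\phi(x_t),\qquad t=1,\dots,n_k.\tag{1}$$

The server starts from zero, and $\overline W^{\,r}$ is the equal-weight average of the uploads in round $r$. All iterates are *zero-sum*, meaning that their $K$ rows add up to zero. In statements about several rounds, each round uses fresh samples.

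Limits are taken as $n\to\infty$ with $\pi$ fixed. Constants $c,C>0$ may depend on $K,\eta,\pi,\phi$ and the $P_k$, but not on $t$, $n$ or $r$.

**Motivation.** A one-label loss has no minimizer, so we must study the path along which it is minimized. We will show that

- the gradient decays like $1/t$, which turns Eq. (1) into a stochastic approximation scheme that reweights $P_k$ until $\psi$ has mean zero;
- every client's reweighting ends at the same distribution, which acts as a shared negative class.

### 3.1. New View: One-Label Training

We use the following assumptions.

**Assumption 1.** (Bounded Features) $\|\phi(x)\|\le B$ for all $x$, and $0<\eta\le1/B^2$.

**Assumption 2.** (Well Specified) $\mathcal H=\mathbb R^{d+1}$, and $s^*=\sigma(W^*\phi)$ holds $P$-almost surely for some zero-sum $W^*$.

**Assumption 3.** (Interior Origin) The origin lies in the interior of the convex hull of the support of $\psi(x)$, $x\sim P$.

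Assumption 2 says that centralized training can reach the Bayes selector. Assumption 3 can be arranged by subtracting one shared vector from $\psi$. The mean of any held-out batch that affinely spans $\mathbb R^d$ will do.

**Lemma 1.** *Under Assumptions 1–3, there are a probability measure $Q$ and vectors $\theta_k\in\mathcal H$ such that*

$$\mathbb E_Q\,\phi=u,\qquad \frac{dP_k}{dQ}=e^{\langle\theta_k,\phi\rangle}\tag{2}$$

*for every $k$. The smallest eigenvalue $\mu$ of $A=\mathbb E_Q\,\phi\phi^\top$ lies in $(0,1]$.*

No participant needs to know $Q$. Define the path and the rate

$$U_t^k=v_k\otimes\big(\theta_k+\log(K\eta t)\,u\big),\qquad
\varepsilon_a(t)=\begin{cases}1/t,&a>1/2,\\ \log(2t)/t,&a=1/2,\\ t^{-2a},&a<1/2.\end{cases}\tag{3}$$

**Theorem 1.** *Let $\mathcal H=\mathbb R^{d+1}$ with $d\ge0$. Suppose that Assumption 1 holds, and that Eq. (2) holds for client $k$ with $\mu>0$. Then the iterates of Eq. (1) satisfy the following.*

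*(a) If $W_1=0$, then $\mathbb E\|W_t-U_t^k\|^2\le C\varepsilon_\mu(t)$.*

*(b) For zero-sum $W_1$ in a bounded set, $\mathbb E\|W_t-U_t^k\|^2\le C\varepsilon_{\mu/K}(t)$, where $C$ also depends on that set.*

*(c) If $W_1=0$ and $\mu>1/2$, then $\sqrt t\,(W_t-U_t^k)$ converges in law to $v_k\otimes g_k$, where $g_k\sim\mathcal N(0,\Lambda_k)$ and*

$$\Lambda_k=\int_0^1\tau^{A-I}\,\Gamma_k\,\tau^{A-I}\,d\tau,\qquad \Gamma_k=\mathrm{Cov}_{P_k}\Big(\frac{dQ}{dP_k}\phi\Big).$$

**Remark 1.1.** The margin of label $k$ over any other label is

$$\log(K\eta t)+\log\frac{dP_k}{dQ}(x)+o_P(1).$$

The local model eventually predicts $k$ everywhere, but its logits encode the client's density relative to $Q$.

**Remark 1.2.** Multiplying $\psi$ by a scalar $b$ leaves $Q$ unchanged and multiplies $\mathbb E_Q\psi\psi^\top$ by $b^2$. Hence $\mu=1$ for all large $b$, with $\eta$ reduced to respect Assumption 1. The condition $\mu>1/2$ is thus a choice of scale.

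Lemma 1 and Theorem 1 are proved in Appendix A.

### 3.2. New Guarantee: Drift Cancellation

Now add the $K$ paths at the end of the epoch. Up to a term common to all labels, the $k$th logit of the sum is $\log(n_k\,dP_k/dQ)$. Its softmax is $s^*$. Assumption 3 makes the zero-sum $W^*$ unique, so

$$\sum_{k=1}^KU^k_{n_k}=W^*.\tag{4}$$

The divergent terms, the step size and the unknown $Q$ have all dropped out. The lengths of the local epochs supply the correct class priors.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. For all sufficiently large $n$,*

$$\mathbb E\,\mathcal E\big(K\overline W^{\,1}\big)\le C\varepsilon_\mu(n),\qquad \sup_{r\ge1}\mathbb E\,\mathcal E\big(K\overline W^{\,r}\big)\le C\varepsilon_{\mu/K}(n).$$

*The same bounds hold with $\|K\overline W^{\,r}-W^*\|^2$ in place of $\mathcal E$. In particular, if $\mu>1/2$, one round gives expected excess cross-entropy $O(1/n)$.*

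**Remark 2.1.** Multiplication by $K$ does not change the selected client. The excess selection error of any score $\hat s$ is at most $\mathbb E_P\|\hat s-s^*\|_1$. By Pinsker's inequality, the plain average $\overline W^{\,1}$ therefore has expected excess selection error $O(\sqrt{\varepsilon_\mu(n)})$.

**Remark 2.2.** The confidence does change: the plain average converges to a score proportional to $(s^*)^{1/K}$. With six clients, the posterior $(0.99,0.002,\dots,0.002)$ is reported with confidence about $0.36$. This matters because FedSM falls back to its global model below a confidence threshold.

The proof is in Appendix B.

### 3.3. Extension: Misspecified and Wide Selectors

We next drop Assumption 2 and allow $\mathcal H$ to have infinite dimension. For almost sure statements, client $k$ uses the first $n_k$ terms of one infinite sample.

**Theorem 3.** *Suppose that Assumption 1 holds. Let $Q$ be a probability measure with $\mathbb E_Q\phi=u$, let $dP_k=e^{f_k}dQ$, and suppose that*

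$$\delta=\max_k\inf_{\theta\in\mathcal H}\|f_k-\langle\theta,\phi\rangle\|_\infty<\frac1{4K}.$$

*Then, almost surely,*

$$\limsup_{n\to\infty}\ \mathbb E_P\big\|\sigma(K\overline W^{\,1}\phi)-s^*\big\|_1\le2K^2\delta\,\Big\|\frac{dP}{dQ}\Big\|_{L^2(Q)}.$$

A continuous kernel on a compact space is *universal* if the functions $\langle\theta,\phi\rangle$ are uniformly dense in the continuous functions.

**Corollary 1.** *Let the inputs lie on a unit sphere. Let $\phi$ be the feature map of a continuous, rotation-invariant, universal kernel, with $\eta\|\phi\|^2\le1$. If every $P_k$ has a positive continuous density, then $\mathbb E_P\|\sigma(K\overline W^{\,1}\phi)-s^*\|_1\to0$ almost surely.*

**Remark 3.1.** The corollary needs neither centering nor a parametric model. It covers the neural tangent kernel [24] of a fully connected ReLU network with biases. On the sphere, that kernel has the same function space as the universal Laplace kernel [25]. Eq. (1) is then SGD on the linearized infinite-width network with zero initial output.

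The proofs are in Appendix C.

### 3.4. All Together

Algorithm 1 collects the resulting procedure. The clients keep the labels and the loss of FedSM, and the server adds their uploads.

> **Algorithm 1.** One-round model selector.
>
> 1. **Input:** shared features $\phi$, step size $\eta$, threshold $\gamma$.
> 2. CLIENT $k$, in parallel: start from zero, run Eq. (1) for one epoch, and upload the result $W^k$.
> 3. SERVER: set $\widehat W=\sum_kW^k=K\overline W^{\,1}$.
> 4. **Inference:** compute $\hat s=\sigma(\widehat W\phi(x))$. If $\max_k\hat s_k>\gamma$, use the personalized model with the largest score. Otherwise use the global model.

Under Theorem 2, $\hat s$ converges to $s^*$ uniformly in $x$, in probability. Suppose that ties in $s^*$ and the event $\max_ks_k^*=\gamma$ have probability zero. Then the super model makes the same choice as it would with the Bayes selector, with probability tending to one. This holds whatever the segmentation models are.

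## 4. Comparisons

The comparisons in this section are analytical. We report no experiments.

### 4.1. General Results

We first compare Algorithm 1 with maximum likelihood on the pooled data, denoted by $\widehat W_{\rm cen}$. The non-asymptotic constants in Theorem 2 can be very large, but the leading constant is explicit.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, $d\ge1$ and $\mu>1/2$. Then $n\mathcal E(\widehat W)$ and $n\mathcal E(\widehat W_{\rm cen})$ converge in law. The means of their limits satisfy*

$$c_{\rm fed}=\frac12\sum_k\mathbb E_{P_k}\big[(1-s_k^*)\,\phi^\top\Lambda_k\phi\big],\qquad c_{\rm cen}\ge\frac{(K-1)d}{2}.$$

*If also $A=I$ and $|\log(dP_k/dQ)|\le\alpha$ for all $k$, then $c_{\rm fed}\le e^{5\alpha}c_{\rm cen}$.*

The last factor depends on neither $d$ nor $K$. It tends to one as the input distributions approach $Q$, although the label skew stays total.

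### 4.2. Ablation Study

**Number of Rounds.** The bound for later rounds in Theorem 2 is weaker than the bound for the first. The following theorem shows that the loss is real.

**Theorem 5.** *Let $K\ge3$, $x\in\{-1,1\}$, $\phi(x)=(1,x)$ and $\eta\le1/2$. Suppose that every $P_k$ gives positive mass to both points, and that $s^*(x)$ is not uniform for some $x$. Then $\mathbb E\,\mathcal E(K\overline W^{\,1})=O(1/n)$, whereas for every fixed $r\ge2$,*

$$\Pr\big[\mathcal E(K\overline W^{\,r})\ge c\,n^{-2/K}\big]\to1.$$

Here $\mu=1$, so this matches the upper bound of Theorem 2. The cause is the warm start. A client receives unequal logits for the labels it never sees, and it erases those differences only at rate $t^{-1/K}$. A zero start has no such differences. The lower bound concerns the probabilities, and makes no claim about the selected index. Theorems 4 and 5 are proved in Appendix D.

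**Averaging Weights.** FedSM averages the selector with weights $n_k/n$. Under Assumptions 1–3, Theorem 1(a) shows that the first-round logits of $\sum_k\pi_kW^k$ satisfy

$$z_i(x)-z_j(x)=(\pi_i-\pi_j)\log n+O_P(1)$$

uniformly in $x$. If one client is strictly the largest, it receives every input, with confidence tending to one.

**Shared Centering.** Suppose that each client subtracts its own population mean from $\psi$. Eq. (2) then holds for that client with $Q=P_k$ and $\theta_k=0$. By Theorem 1, all uploaded weights except the biases tend to zero. The centering vector must therefore be common to all clients.

## 5. Conclusion

The FedSM selector is trained under total label skew, yet on fixed, suitably centered features its client drift cancels. Each client estimates its density against a common implicit reference, and one round of averaging yields the Bayes selector at temperature $K$. We leave open feature learning, adaptive optimizers, and the case where the origin lies outside the convex hull of the features.

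## A. Proof of One-Label Convergence

Let $\mathbb E_t$ denote expectation over $x_t$ given the past, and put $\beta=\sqrt2B$. The Jacobian of the softmax at output $p$ is $J(p)=\mathrm{diag}(p)-pp^\top$. It satisfies

$$y^\top J(p)y=\min_{b\in\mathbb R}\sum_jp_j(y_j-b)^2=\sum_{i<j}p_ip_j(y_i-y_j)^2\le\tfrac12|y|^2.\tag{5}$$

### A.1. Common Reference

We prove Lemma 1. By Assumption 2, the $P_k$ are mutually absolutely continuous and

$$\frac{dP_k}{dP_1}=\frac{\pi_1}{\pi_k}e^{\langle W_k^*-W_1^*,\phi\rangle}.$$

The convex function $w\mapsto\mathbb E_{P_1}e^{\langle w,\psi\rangle}$ is finite. By Assumption 3 it tends to infinity along every ray, so it has a minimizer $w^\circ$.

Let $dQ\propto e^{\langle w^\circ,\psi\rangle}dP_1$. The first-order condition is $\mathbb E_Q\psi=0$, and each $\log(dP_k/dQ)$ is affine in $\psi$. This gives Eq. (2). Finally, $A=\mathrm{diag}(1,\mathbb E_Q\psi\psi^\top)$ is positive definite because the support of $\psi$ lies in no hyperplane. ∎

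### A.2. Difference

Fix $k$ and **any** $\theta\in\mathcal H$. Write $\phi=\phi(x_t)$, and define

$$\rho=e^{-\langle\theta,\phi\rangle},\quad U_t=v_k\otimes(\theta+\log(K\eta t)u),\quad \Delta_t=W_t-U_t,\quad V_t=\|\Delta_t\|^2.$$

Put $y=\Delta_t\phi$. Since $y$ sums to zero,

$$D(y):=\sum_j(y_j-y_k)^2=|y|^2+Ky_k^2.$$

Finally, let $\xi_t=\eta(e_k-\sigma(U_t\phi))\otimes\phi-(U_{t+1}-U_t)$.

**Lemma 2.** *Under Assumption 1, for every zero-sum start,*

$$\Big\|\xi_t-\frac1t\,v_k\otimes(\rho\phi-u)\Big\|\le\frac C{t^2},\tag{6}$$

$$V_{t+1}\le V_t-\frac{2\rho\,D(y)}{K(t+C)(1+\sqrt2|y|)}+2\langle\Delta_t,\xi_t\rangle+\frac C{t^2}.\tag{7}$$

*Here $C$ depends only on $K,\eta,B$ and $\|\theta\|$.*

*Proof.* Let $p=\sigma(U_t\phi)$ and $\nu=(K-1)\rho/(K\eta t)\le C/t$. Then

$$p_k=\frac1{1+\nu},\qquad p_j=\frac{\rho\,p_k}{K\eta t}\quad(j\ne k).$$

Hence $\eta(e_k-p)=(\rho p_k/t)v_k$. Also $U_{t+1}-U_t=\log(1+1/t)\,v_k\otimes u$. This proves Eq. (6), and in particular $\|\xi_t\|\le C/t$.

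Let $p^\tau=\sigma(U_t\phi+\tau y)$ and $G=\int_0^1J(p^\tau)\,d\tau$. Then

$$\Delta_{t+1}=\Delta_t-\eta\,(Gy)\otimes\phi+\xi_t.$$

Expanding the square and using $\eta B^2\le1$ gives

$$V_{t+1}\le V_t-2\eta\,y^\top(G-G^2)y+2\langle\Delta_t,\xi_t\rangle+2\|\xi_t\|^2.\tag{8}$$

The coordinates of $y$ differ by at most $\sqrt2|y|$, so $p^\tau\ge e^{-\sqrt2\tau|y|}p$ coordinatewise. The first identity in Eq. (5) transfers this inequality to $J$. Since $\int_0^1e^{-\tau b}d\tau\ge1/(1+b)$ for $b\ge0$,

$$G\succeq G_0:=\frac{J(p)}{1+\sqrt2|y|}.$$

It follows that

$$G-G^2\succeq G(I+2G)^{-1}\succeq G_0(I+2G_0)^{-1}\succeq\frac{G_0}{1+4\nu}.$$

The first step uses $0\preceq G\preceq I/2$. The second uses $G(I+2G)^{-1}=\frac12(I-(I+2G)^{-1})$ and the fact that inversion reverses the order. The third uses $\mathrm{tr}\,J(p)\le1-p_k^2\le2\nu$.

Keeping only the pairs that contain $k$ in Eq. (5), we get

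$$y^\top J(p)y\ge\frac{\rho\,D(y)}{K\eta t(1+\nu)^2}.$$

Since $t(1+\nu)^2(1+4\nu)\le t+C$, Eq. (8) implies Eq. (7). ∎

### A.3. Convergence Rate

We prove Theorem 1(a) and (b). Take $\theta=\theta_k$, so that $\rho=dQ/dP_k$. By Eqs. (2) and (6),

$$\|\mathbb E_t\xi_t\|\le C/t^2,\qquad \mathbb E_t[\rho|y|^2]\ge\mu V_t.$$

We always have $D(y)\ge|y|^2$. If $W_1=0$, the rows other than $k$ remain equal. In that case $y$ is a multiple of $v_k$ and $D(y)=K|y|^2$. Thus

$$\mathbb E_t[\rho D(y)]\ge KaV_t,$$

with $a=\mu$ in case (a) and $a=\mu/K$ in case (b).

Write $V=V_t$, and replace $\sqrt2|y|$ in Eq. (7) by the larger quantity $\beta\sqrt V$. This gives $0\le V_{t+1}\le V+Z$, where

$$|Z|\le C\Big(\frac{\sqrt V}t+\frac1{t^2}\Big),\qquad \mathbb E_tZ\le-\frac{2aV}{(t+C)(1+\beta\sqrt V)}+\frac{C(1+\sqrt V)}{t^2}.\tag{9}$$

To remove the denominator $1+\beta\sqrt V$, use the increasing function

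$$\Psi(V)=Ve^{2\beta\sqrt V},\qquad \Psi'(V)=(1+\beta\sqrt V)e^{2\beta\sqrt V}.$$

For any $V'$ between $V$ and $V+Z$,

$$|\sqrt{V'}-\sqrt V|\le\min\big\{|Z|/\sqrt V,\ \sqrt{|Z|}\big\}\le C/t.$$

Here the first bound is used if $\sqrt V\ge1/t$, and the second otherwise. Differentiating $\Psi'$ with respect to $\sqrt V$ then gives

$$|\Psi'(V')-\Psi'(V)|\le\frac Ct(1+\sqrt V)e^{2\beta\sqrt V}.$$

Since $(1+\sqrt V)^2e^{2\beta\sqrt V}\le C(1+\Psi(V))$, we obtain

$$\Psi(V_{t+1})\le\Psi(V)+\Psi'(V)Z+\frac C{t^2}(1+\Psi(V)).$$

Taking expectations and using Eq. (9),

$$\mathbb E_t\Psi(V_{t+1})\le\Big(1-\frac{2a}t+\frac C{t^2}\Big)\Psi(V_t)+\frac C{t^2}.$$

We may take $C\ge2$, so that the factors are positive. Their product from index $i$ to $t-1$ is at most $C(i/t)^{2a}$. Unrolling yields

$$\mathbb E\Psi(V_t)\le Ct^{-2a}\Big(\Psi(V_1)+\sum_{i<t}i^{2a-2}\Big)\le C\big(1+\Psi(V_1)\big)\varepsilon_a(t),\tag{10}$$

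with $C$ independent of the start. Parts (a) and (b) follow from $V\le\Psi(V)$. ∎

### A.4. Limit Law

We prove Theorem 1(c) by the classical linearization of stochastic approximation [26]. From the zero start, $\Delta_t=v_k\otimes w_t$ for some $w_t\in\mathcal H$. Put $h=\langle w_t,\phi\rangle$. Since $|v_k|^2\ge1/2$, we have $|h|\le\beta\sqrt{V_t}$. Eq. (1) becomes

$$w_{t+1}=w_t+\frac{\rho\phi}{t(e^h+\nu)}-\log(1+1/t)\,u.$$

Using $|(e^h+\nu)^{-1}-1+h|\le h^2e^{|h|}+\nu e^{2|h|}$, we can write

$$w_{t+1}=\Big(I-\frac At\Big)w_t+\frac1t(\zeta_t+N_t+R_t),$$

where

$$\zeta_t=\rho\phi-u,\qquad N_t=(A-\rho\phi\phi^\top)w_t,\qquad \|R_t\|\le C\big(\Psi(V_t)+1/t\big).$$

The $\zeta_t$ are bounded and i.i.d., with mean zero and covariance $\Gamma_k$. The $N_t$ are martingale differences. By Eq. (10), $\mathbb E\|N_t\|^2+\mathbb E\|R_t\|\le C/t$.

Let $\Pi_t=\prod_{i=t+1}^M(I-A/i)$. Diagonalizing $A$ shows that $\Pi_t=(t/M)^A(I+O(1/t))$ for $1\le t\le M$. In particular, its operator norm is at most $C(t/M)^\mu$. We have

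$$w_{M+1}=\Pi_0w_1+\sum_{t=1}^M\frac1t\Pi_t(\zeta_t+N_t+R_t).$$

The initial term is $O(M^{-\mu})$. The $R$ terms have total expected norm $O(M^{-\mu}\log M)$. The sum of the $N$ terms has second moment $O(M^{-2\mu}\log M)$. All three are $o_P(M^{-1/2})$.

After multiplication by $\sqrt M$, the independent $\zeta$ terms are uniformly $O(M^{1/2-\mu})=o(1)$. Their total covariance is

$$M\sum_{t=1}^Mt^{-2}\,\Pi_t\Gamma_k\Pi_t\longrightarrow\Lambda_k,$$

a Riemann sum that converges because $2\mu-2>-1$. Lindeberg's central limit theorem completes the proof. ∎

## B. Proof of Drift Cancellation

The KL divergence between two softmax outputs is a Bregman divergence of the log-sum-exp function. Eq. (5) therefore gives

$$\mathcal E(W)\le\tfrac14B^2\|W-W^*\|^2,$$

and it suffices to bound the weights.

Let $\widetilde W=\frac1K\sum_kU^k_{n_k+1}$. By Eq. (4), $\|K\widetilde W-W^*\|\le C/n$. Put $T_r=\|\overline W^{\,r}-\widetilde W\|$. With $\Delta_t^k$ denoting client $k$'s difference in round $r$,

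$$T_r\le\frac1K\sum_k\|\Delta^k_{n_k+1}\|,\qquad \|\Delta_1^k\|\le T_{r-1}+C.$$

The second inequality holds because $\widetilde W$ is bounded uniformly in $n$. For $r=1$, Theorem 1(a) gives $\mathbb ET_1^2\le C\varepsilon_\mu(n)$.

For general $r$, the function $b\mapsto\Psi(b^2)$ is convex and increasing on $[0,\infty)$. It also satisfies $\Psi((b+C)^2)\le C'(1+\Psi(b^2))$. Apply Eq. (10) conditionally on the previous rounds. Then $q_r=\mathbb E\Psi(T_r^2)$ satisfies

$$q_r\le C\varepsilon_{\mu/K}(n)(1+q_{r-1}),\qquad q_0\le C.$$

For large $n$ the prefactor is at most $1/2$, so $q_r\le\max\{1,q_0\}$ for all $r$. Substituting this back gives $q_r\le C\varepsilon_{\mu/K}(n)$ uniformly in $r\ge1$. This proves Theorem 2. ∎

## C. Proof of the Extension

We use two standard facts.

1. (Robbins–Siegmund [27].) Let $Y_t,a_t,b_t$ be nonnegative and adapted, with $\mathbb E_tY_{t+1}\le(1+a_t)Y_t+b_t$. Then $Y_t$ has a finite limit almost surely on the event $\sum_t(a_t+b_t)<\infty$.
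2. A square-integrable martingale converges almost surely on the event that the conditional variances of its increments are summable.

Each iterate is bounded by a deterministic function of $t$, so all the variables below are integrable. Fix a client $k$ and write $f=f_k$, which is a bounded function.

### C.1. Growth Bound

Choose $\theta$ with $\|f-\langle\theta,\phi\rangle\|_\infty\le1/(4K)$, and apply Lemma 2. Put $\omega=e^{f-\langle\theta,\phi\rangle}$. Then

$$\rho\,dP_k=\omega\,dQ,\qquad \omega\ge0.88,\qquad |\omega-1|\le0.29/K.$$

By Eq. (6), the zero-sum property and $u=\mathbb E_Q\phi$,

$$2\mathbb E_t\langle\Delta_t,\xi_t\rangle\le\frac2t\mathbb E_Q[(\omega-1)y_k]+\frac{C\sqrt{V_t}}{t^2}\le\frac{0.58}{Kt}\mathbb E_Q|y|+\frac{C\sqrt{V_t}}{t^2}.$$

For large $t$ we have $t+C\le2t$. Also $b^2/(1+\sqrt2b)\ge b/\sqrt2-1/2$ for $b\ge0$. The term subtracted in Eq. (7) therefore has conditional mean at least

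$$\frac{0.62}{Kt}\mathbb E_Q|y|-\frac Ct.$$

Consequently $\mathbb E_tV_{t+1}\le(1+C/t^2)V_t+C/t$ for all large $t$. Fact 1, applied to $V_t/\log^{3/2}t$, gives $V_t=O(\log^{3/2}t)$ almost surely.

Define

$$X_t=W_t-\log(K\eta t)\,v_k\otimes u,\qquad m_t=e^{\beta\|X_t\|}.$$

We have shown that $m_t=t^{o(1)}$ almost surely.

### C.2. Local Objective

For $X\in\mathcal H^K$ and $j\ne k$, let $h_j=(X\phi)_j-(X\phi)_k+f$. Consider the nonnegative convex function

$$H(X)=\sum_{j\ne k}\mathbb E_Q[e^{h_j}-1-h_j],\qquad \nabla H(X)=\sum_{j\ne k}(e_j-e_k)\otimes\big(\mathbb E_Q[e^{h_j}\phi]-u\big).$$

Write $\sigma_k$ for the $k$th coordinate of $\sigma(W_t\phi)$, and evaluate $h_j$ at $X_t$. Eq. (1) reads

$$X_{t+1}-X_t=-\frac1{Kt}\sum_{j\ne k}(e_j-e_k)\otimes\big(\sigma_ke^{h_j-f}\phi-t\log(1+1/t)\,u\big).$$

Here $e^{h_j-f}\le m_t$ and $1-\sigma_k\le Cm_t/t$. An SGD step also has bounded length. Since $e^{-f}dP_k=dQ$,

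$$\mathbb E_t[X_{t+1}-X_t]=-\frac{\nabla H(X_t)}{Kt}+O\Big(\frac{m_t^2}{t^2}\Big),\qquad \|X_{t+1}-X_t\|\le C\min\Big\{1,\frac{m_t}t\Big\}.$$

On the segment from $X_t$ to $X_{t+1}$, the gradient and Hessian of $H$ have norm at most $Cm_t$. Taylor's theorem gives

$$\mathbb E_tH(X_{t+1})\le H(X_t)+Cm_t^3/t^2.$$

By Fact 1, $H(X_t)$ converges almost surely to some $H_\infty$.

Fix $X^\circ\in\mathcal H^K$ and put $Y_t=\|X_t-X^\circ\|^2$. By convexity, with constants that now depend on $X^\circ$,

$$\mathbb E_tY_{t+1}\le Y_t-\frac2{Kt}\big(H(X_t)-H(X^\circ)\big)+\frac{Cm_t^3}{t^2},\qquad |Y_{t+1}-Y_t|\le\frac{Cm_t^2}t.$$

By Fact 2, the martingale part of $Y_t$ converges almost surely. On the event $H_\infty>H(X^\circ)$, the drift would then force $Y_t\to-\infty$. That event therefore has probability zero.

Apply this to a sequence $X^\circ=v_k\otimes\theta$ that approaches the infimum in the definition of $\delta$. Since $e^h-1-h\le h^2$ for $|h|\le1$,

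$$H_\infty\le(K-1)\delta^2\quad\text{almost surely}.\tag{11}$$

### C.3. Aggregated Selector

Let $h_j^k$ be the function $h_j$ at client $k$'s upload. Up to a term common to all labels, the $j$th logit of the sum of the uploads is

$$f_j+\log(n_j+1)+\sum_{k\ne j}h_j^k.$$

The softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, and two probability vectors differ by at most $2$ in $\ell_1$. Hence

$$\|\sigma(K\overline W^{\,1}\phi)-s^*\|_1\le\sum_k\sum_{j\ne k}\min\{2,|h_j^k|\}+\frac Cn.$$

We have $\min\{2,|h|\}^2\le4(e^h-1-h)$ for every real $h$. By Eq. (11) and Cauchy–Schwarz, the $L^2(Q)$ norm of each inner sum has upper limit at most $2(K-1)\delta$. Summing over $k$ and applying Cauchy–Schwarz with $dP/dQ$ proves Theorem 3. ∎

For Corollary 1, let $Q$ be the uniform measure. By rotation invariance, $\langle\mathbb E_Q\phi,\phi(x)\rangle$ is a constant $\kappa$, and $\kappa=\|\mathbb E_Q\phi\|^2$. If $\kappa=0$, every function $\langle\theta,\phi\rangle$ would have $Q$-mean zero, contradicting universality.

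Replace $\phi$ by $\phi/\sqrt\kappa$ and $\eta$ by $\eta\kappa$. This changes neither the logits nor the step size condition. Now $u=\mathbb E_Q\phi$ is a unit vector with $\langle u,\phi\rangle\equiv1$, so $\phi$ has the form $(1,\psi)$. Each $f_k$ is continuous, so $\delta=0$, and Theorem 3 applies. ∎

## D. Proof of the Comparisons

### D.1. Leading Constant

We prove Theorem 4. By Theorem 1(c) and Eq. (4), $\sqrt n(\widehat W-W^*)$ converges in law to

$$\Xi=\sum_k\pi_k^{-1/2}\,v_k\otimes g_k,$$

with independent $g_k$. A second-order expansion shows that $n\mathcal E(\widehat W)$ converges in law to $\frac12\mathbb E_P[(\Xi\phi)^\top J(s^*)\,\Xi\phi]$. Since $v_k^\top J(s^*)v_k=s_k^*(1-s_k^*)$ and $s_k^*\,dP=\pi_k\,dP_k$, its mean is $c_{\rm fed}$.

For centralized training, let $F\succ0$ be the Fisher information on the zero-sum weights, a space of dimension $(K-1)(d+1)$. Let $b_k$ be the mean score of a sample from client $k$, so that $\sum_k\pi_kb_k=0$. The sample sizes are fixed, so the normalized total score has covariance

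$$F'=F-\sum_k\pi_kb_kb_k^\top.$$

The standard limit theorem for smooth M-estimators [28, Ch. 5] gives $\sqrt n(\widehat W_{\rm cen}-W^*)\Rightarrow\mathcal N(0,F^{-1}F'F^{-1})$; see [18] for this sampling design. Thus $c_{\rm cen}=\frac12\mathrm{tr}(F^{-1}F')$. The matrix $F-F'$ has rank at most $K-1$ and satisfies $0\preceq F-F'\preceq F$. It follows that $c_{\rm cen}\ge(K-1)d/2$.

Now let $A=I$ and $|\log(dP_k/dQ)|\le\alpha$. Then $\Lambda_k=\Gamma_k$, and

$$\mathbb E_Q[\phi^\top\Gamma_k\phi]=\mathrm{tr}\,\Gamma_k\le e^\alpha(d+1)-1\le e^{2\alpha}d.$$

Also $(1-s_k^*)\,dP_k\le e^{3\alpha}(1-\pi_k)\,dQ$. Summing over $k$ gives

$$c_{\rm fed}\le e^{5\alpha}(K-1)d/2\le e^{5\alpha}c_{\rm cen}.\qquad∎$$

### D.2. Later Rounds

We prove Theorem 5. Assumptions 1–3 hold, with $Q$ uniform and $A=I$. The first-round bound follows from Theorem 2.

Fix $x$ at which $s^*(x)$ is not uniform. The two feature vectors are orthogonal, so only samples equal to $x$ change the logit vector $z$ at $x$. On client $k$, each such sample performs

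$$z_{t+1}=z_t+\eta'(e_k-\sigma(z_t)),\qquad \eta'=2\eta\le1.$$

This is the deterministic case $d=0$ of Eq. (1). Put $\Delta_t=z_t-\log(K\eta't)v_k$. Theorem 1(b) gives $|\Delta_t|\le Ct^{-1/K}$. This bound and those below are uniform over bounded starts. For $j\ne k$,

$$\eta'\sigma_j(z_t)=\frac1{Kt}\big(1+\Delta_{t,j}-\Delta_{t,k}+O(t^{-2/K})\big).\tag{12}$$

*The client's own label.* Sum Eq. (12) over $j\ne k$ and use $\sum_j\Delta_{t,j}=0$. This gives

$$\Delta_{t+1,k}=(1-1/t)\Delta_{t,k}+O(t^{-1-2/K}).$$

Multiply by $t$ and telescope. Since $2/K<1$,

$$|\Delta_{t,k}|\le Ct^{-2/K}.\tag{13}$$

*The other labels.* For $i,j\ne k$, the mean value theorem gives

$$z_{t+1,i}-z_{t+1,j}=(1-\eta'\chi_t)(z_{t,i}-z_{t,j}),$$

where $\chi_t$ lies between $\sigma_i(z_t)$ and $\sigma_j(z_t)$. The factors are bounded away from zero, because $\chi_t\le1-\sigma_k(z_t)\le1-\sigma_k(z_1)$. By Eq. (12), $\eta'\chi_t=1/(Kt)+O(t^{-1-1/K})$. Hence, whenever $z_{1,i}\ge z_{1,j}$,

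$$\Delta_{t,i}-\Delta_{t,j}\ge c\,t^{-1/K}(z_{1,i}-z_{1,j}).\tag{14}$$

*Aggregation.* Consider a round $r\ge2$. By Theorem 2, its common start $z_1$ converges in probability to the nonconstant vector $W^*\phi(x)/K$. Let $i$ and $j$ index its largest and smallest coordinates. With probability tending to one, $z_1$ is bounded and $z_{1,i}-z_{1,j}\ge c$.

Client $k$ sees the point $x$ a total of

$$M_k=nP(x)s_k^*(x)\big(1+O_P(n^{-1/2})\big)$$

times. Let $\Delta^k$ be its final difference. Since $\sum_kv_k=0$,

$$(K\overline W^{\,r}-W^*)\phi(x)=\sum_k\Delta^k+O_P(n^{-1/2}).\tag{15}$$

For $k\ne i$, the zero-sum property gives

$$(K-1)\Delta_i^k=\sum_{l\ne k}(\Delta_i^k-\Delta_l^k)-\Delta_k^k.$$

Every summand is nonnegative by Eq. (14). Since $K\ge3$, there is a client $k\notin\{i,j\}$, and for that client the summand $l=j$ is at least $cn^{-1/K}$. By Eq. (13), all the terms $\Delta_k^k$, including $\Delta_i^i$, are $O(n^{-2/K})$.

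The $i$th coordinate of Eq. (15) is therefore at least $cn^{-1/K}$ with probability tending to one. The vector in Eq. (15) sums to zero and tends to zero in probability. The matrix $J(s^*(x))$ is positive definite on zero-sum vectors, so the KL divergence at $x$ is at least $cn^{-2/K}$. Multiplying by $P(x)>0$ completes the proof. ∎
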